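# Empirical Processes of Dependent Gaussian Variables Are Dominated by Those of Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Z_1,\dots,Z_n$ be jointly Gaussian standard normal variables, and let $\lambda$ be the largest eigenvalue of their correlation matrix. We show that every centered Banach-valued sum $\sum_i (f(Z_i)-\mathbb Ef(Z_i))$ is dominated in convex order by $C\lambda$ times the symmetrized sum over an independent sample of size $\lceil n/\lambda\rceil$. The constant $C$ is universal, and the order of the factor $\lambda$ is optimal for every correlation matrix. A second inequality allows vector observations and a different function at each date, with $\lambda$ replaced by a quantity built from the dimension and the absolute row sums of the correlations. Both follow from a necessary and sufficient condition for such a comparison, valid for any random vector with atomless marginals. As a consequence, every countable Donsker class remains Donsker for a stationary Gaussian sequence whose spectral density is bounded and continuous at zero. Under a differentiability condition, this gives a central limit theorem for the empirical Value at Risk which is uniform over Donsker families of positions. An example shows that moment inequalities for single functions do not imply the comparison.

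**Keywords:** empirical process, convex order, Gaussian subordination, Donsker class, moment inequality, Value at Risk (VaR)

## 1. Introduction

The Value at Risk of a position is a quantile of its loss. It is usually estimated from past observations, which are dependent, and it is often needed for many positions at once.

**Definition 1** (*VaR and empirical VaR*) If a loss has distribution function $F$, its VaR at level $q\in(0,1)$ is $\xi=\inf\{x:F(x)\ge q\}$. The empirical VaR $\xi_n$ is obtained by replacing $F$ with the empirical distribution function.

The error $\xi_n-\xi$ is governed by the empirical process. For observations $X_1,\dots,X_n$ with common law $P$ and empirical measure $P_n$, we write

$$\mathbb G_n(f)=\sqrt n\,(P_nf-Pf),\qquad \|\mathbb G_n\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mathbb G_n(f)|.$$

A star, as in $X_i^*$ or $\mathbb G_m^*$, always refers to independent observations with the same marginal laws.

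Kabui and Ben Hariz (2013) bound the oscillation of $\mathbb G_n$ over half-lines by starting from a moment inequality for each single function. They deduce the asymptotic normality of $\xi_n$, in particular for functions of a Gaussian sequence with summable covariances. With this method, each result for independent data has to be proved again, and a condition on the size of the class is needed.

We ask whether the dependent empirical process can be bounded by the independent one directly, for all classes at once. The following order expresses such a bound.

**Definition 2** (*Convex order*) For integrable random vectors in a separable Banach space, we write $Y\preceq Y'$ if $\mathbb E\Phi(Y)\le\mathbb E\Phi(Y')$ for every continuous convex function $\Phi$.

Our main result, Theorem 2, concerns jointly Gaussian standard normal variables whose correlation matrix has largest eigenvalue $\lambda$. It states that

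$$\sum_{i=1}^n\big(f(Z_i)-\mathbb Ef(Z_i)\big)\ \preceq\ C\lambda\sum_{i=1}^{\lceil n/\lambda\rceil}\sigma_if(Z_i^*)\tag{1.1}$$

for every integrable Banach-valued $f$. Here and below, the $\sigma_i$ are independent random signs, independent of everything else. Thus $n$ dependent observations are, up to a universal constant, at least as accurate as $n/\lambda$ independent ones over every class of functions. Neither stationarity nor mixing is assumed, and the correlation matrix may be singular.

Section 2 characterizes the random vectors which admit a comparison of this type. Section 3 verifies the criterion for Gaussian variables, by means of two rules for selecting a subsample. Section 4 contains the applications, a counterexample and a discussion of earlier work.

## 2. Comparison with an Independent Sample

The letter $C$ stands for universal constants, and $[n]=\{1,\dots,n\}$. Fix $\lambda\ge1$ and $K\ge1$. Let $\eta_1,\dots,\eta_n$ be i.i.d. and independent of $X^*$, with

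$$\mathbb P(\eta_i=1)=\mathbb P(\eta_i=-1)=\frac1{2\lambda},\qquad \mathbb P(\eta_i=0)=1-\frac1\lambda .$$

We use three assumptions.

$H(X)$: $X=(X_1,\dots,X_n)$, where $X_i$ takes values in a standard Borel space and has an atomless law $P_i$.

$H(B)$: For all measurable $h_i$ with $|h_i|\le1$ and $P_ih_i=0$,

$$\log\mathbb E\exp\Big(\frac1{K\lambda}\sum_ih_i(X_i)\Big)\le\frac1\lambda\sum_iP_ih_i^2 .$$

$H(S)$: On a possibly larger probability space, there is a random set $S\subset[n]$ such that $\mathbb P(i\in S\mid X)\ge1/(K\lambda)$ a.s. for every $i$, and

$$\mathbb P(A\subset S,\ X_A\in\cdot\,)\le(K/\lambda)^{|A|}\bigotimes_{i\in A}P_i\qquad\text{for every }A\subset[n].$$

Assumption $H(B)$ is a Bernstein inequality. In $H(S)$ the set $S$ is allowed to depend on the observations, and this freedom is essential in Section 3.

**Theorem 1** *Assume $H(X)$.*

*(i) Under $H(B)$ and $H(S)$, all Bochner integrable functions $f_1,\dots,f_n$ with values in a separable Banach space satisfy*

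$$\sum_{i=1}^n\big(f_i(X_i)-P_if_i\big)\ \preceq\ \kappa\sum_{i=1}^n\eta_if_i(X_i^*)\tag{2.1}$$

*with $\kappa=CK^2\lambda$.*

*(ii) Conversely, if (2.1) holds for all such functions with $\kappa=K\lambda$, then $H(B)$ and $H(S)$ hold. Moreover, $X$ and $(\eta,X^*)$ can then be coupled so that, for every $i$ and every bounded measurable $h$,*

$$h(X_i)-P_ih=\kappa\,\mathbb E[\eta_ih(X_i^*)\mid X].\tag{2.2}$$

We rely on two published theorems.

**(BL)** (Bednorz & Latała, 2014, combined with the majorizing measure theorem; see Talagrand, 2021.) Let $(y_t)_{t\in\mathcal T}$ be a finite family in $\mathbb R^n$, and let $\beta=\mathbb E\max_t\sum_i\sigma_iy_{t,i}$. There are decompositions $y_t=y_t'+y_t''$ and successively finer partitions $\mathcal A_m$ of $\mathcal T$, with $|\mathcal A_0|=1$ and $|\mathcal A_m|\le2^{2^m}$, such that for every $t$

$$\|y_t''\|_1+\sum_{m\ge0}2^{m/2}\Delta_m(t)\le C\beta .$$

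Here $\Delta_m(t)$ is the Euclidean diameter of the set of points $y'_s$ with $s$ in the cell of $\mathcal A_m$ containing $t$.

**(PP)** (Park & Pham, 2024.) Let $\mathcal V$ be a finite set. For $W\subset\mathcal V$ let $U(W)=\max_a\sum_{v\in W}a_v$, where $a$ runs over finitely many nonnegative vectors, not all zero. Let $W_p$ contain each element of $\mathcal V$ independently with probability $p\in(0,1)$. There is a family $\mathcal G$ of subsets of $\mathcal V$ with $\sum_{G\in\mathcal G}p^{|G|}\le1/2$ such that every $W$ with $U(W)\ge C\,\mathbb EU(W_p)$ contains a member of $\mathcal G$.

By the isomorphism theorem for atomless standard probability spaces, we may take every $P_i$ to be uniform on $[0,1]$. We identify $(h_1,\dots,h_n)$ with a function $h$ on $\Omega=[n]\times[0,1]$, and put

$$Qh=\frac1\lambda\sum_i\int_0^1h(i,x)\,dx .$$

A random signed measure $L$ on $\Omega$ with uniformly bounded total variation is called *Bernstein* if $\log\mathbb Ee^{L(h)}\le Qh^2$ whenever $|h|\le1/2$.

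Theorem 1 follows from two lemmas. The first is a form of the decomposition theorem of Bednorz and Martynek (2022) and Talagrand (2021, Chapter 11). We derive the version we need from (BL).

**Lemma 1** *Let $(f_t)_{t\in\mathcal T}$ be a finite family of bounded measurable functions on $\Omega$ with $f_{t_0}=0$ for some $t_0$, and let $b=\mathbb E\max_t\sum_i\eta_if_t(i,X_i^*)$. There are bounded functions $g_t,u_t$ with $f_t=g_t+u_t$ such that*

*(a) $\mathbb E\max_tL(g_t)\le Cb$ for every Bernstein $L$;*

*(b) $\max_tQ|u_t|\le Cb$ and $\mathbb E\max_t\sum_i|\eta_i|\,|u_t(i,X_i^*)|\le Cb$.*

*Proof of Lemma 1.* If $b=0$, all the $f_t$ vanish a.e. and we take $g_t=0$. Assume $b>0$. Let $\psi(x)=\min(x^2,1)$, and note that $\sqrt\psi$ is subadditive. For $j\in\mathbb Z$ and a probability $\mu$ on $\mathcal T$, define

$$\varphi_j(t,s)=Q\psi\big(2^j(f_t-f_s)\big),\qquad \Lambda_j^\mu(t)=-\log\int e^{-\varphi_j(t,s)/2}\,d\mu(s),\qquad \Gamma^\mu(t)=\sum_j2^{-j}\Lambda_j^\mu(t).$$

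Since $\varphi_j=O(\min(1,4^j))$, the series converges uniformly. Hence $\Gamma^\mu(t)$ is continuous and convex in $\mu$.

*Step 1: there is $\mu$ with $\max_t\Gamma^\mu(t)\le Cb$.* By the minimax theorem, it is enough to prove $\int\Gamma^\nu d\nu\le Cb$ for every probability $\nu$.

Put $y_{t,i}=|\eta_i|f_t(i,X_i^*)$ and $\hat\varphi_j(t,s)=\sum_i\psi(2^j(y_{t,i}-y_{s,i}))$. Independence and the bound $e^{-x}\le1-x/2$ on $[0,1]$ give $\mathbb Ee^{-\hat\varphi_j}\le e^{-\varphi_j/2}$. By Jensen's inequality,

$$\Lambda_j^\nu(t)\le\mathbb E\hat\Lambda_j(t),\qquad\text{where }\hat\Lambda_j(t)=-\log\int e^{-\hat\varphi_j(t,s)}\,d\nu(s).$$

Apply (BL) to a realization of $(y_t)$. The corresponding $\beta$ has expectation $b$. Let $m_j(t)$ be the least $m$ with $4^j\Delta_m(t)^2\le2^m$, and let $B_j(t)$ be the cell of $\mathcal A_{m_j(t)}$ containing $t$.

For fixed $j$ these cells partition $\mathcal T$. Either $m_j\equiv0$ and the partition is trivial, or $m_j\ge1$ everywhere. In the second case, giving weight $2^{-2^{m+1}}$ to each cell taken from $\mathcal A_m$ produces total weight at most one. In both cases the entropy of the partition under $\nu$ is therefore at most $\int2^{m_j+1}1_{\{m_j\ge1\}}d\nu$.

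Restrict the integral in $\hat\Lambda_j(t)$ to $B_j(t)$ and use Jensen's inequality on that cell. This gives

$$\int\hat\Lambda_j\,d\nu\le\int\Big[2^{m_j(t)+1}1_{\{m_j(t)\ge1\}}+3\cdot4^j\Delta_{m_j(t)}(t)^2+6\sum_i\psi(2^jy''_{t,i})\Big]d\nu(t).$$

Multiply by $2^{-j}$ and sum over $j$, for fixed $t$. The last term contributes at most $C\|y_t''\|_1$, because $\sum_j2^{-j}\psi(2^jx)\le4|x|$. In the first two terms, the indices with $m_j(t)=0$ contribute at most $C\Delta_0(t)$. The indices with $m_j(t)=m\ge1$ satisfy $2^{-j}<2^{-(m-1)/2}\Delta_{m-1}(t)$, so they contribute at most $C2^{m/2}\Delta_{m-1}(t)$. The total is at most $C\beta$, and taking expectations completes the step.

*Step 2: the decomposition.* Fix this $\mu$ and write $\Lambda_j=\Lambda_j^\mu$. Choose $j_0$ so negative that $|f_t|\le2^{-j_0}$ and $2^{j_0}Qf_t^2\le b$ for all $t$.

Given $t$, put $T_{j_0}=t_0$, and let $T_j$, $j>j_0$, be independent with laws

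$$\pi_{t,j}(ds)=e^{\Lambda_j(t)-\varphi_j(t,s)/2}\mu(ds).$$

Write $\mathbb E_t$ for expectation over these variables, and put $d_j(t)=\mathbb E_t\varphi_j(t,T_j)$. For $j>j_0$, the relative entropy of $\pi_{t,j}$ satisfies

$$\mathrm{KL}(\pi_{t,j}\|\mu)+d_j(t)/2=\Lambda_j(t).\tag{2.3}$$

With Step 1 and the choice of $j_0$, this yields $\sum_{j\ge j_0}2^{-j}d_j(t)\le Cb$.

Put $a_j=f_{T_j}$ and define, pointwise on $\Omega$,

$$D_j=(a_{j+1}-a_j)\,1\{|a_{l+1}-a_l|\le2^{1-l}\text{ for all }j_0\le l\le j\},$$

$$g_t=\mathbb E_t\sum_{j\ge j_0}D_j,\qquad u_t=f_t-g_t .$$

At a point of $\Omega$, let $k$ be the first index with $|f_t-a_k|>2^{-k}$. If there is none, then $\sum_jD_j=f_t$. Otherwise $k>j_0$ and $\sum_{j\le k-2}D_j=a_{k-1}$, so that $|f_t-\sum_jD_j|\le10\cdot2^{-k}$. Hence

$$Q|u_t|\le10\sum_{k>j_0}2^{-k}d_k(t)\le Cb .$$

We also have $|D_j|\le2^{1-j}$ and $\mathbb E_tQD_j^2\le8\cdot4^{-j}(d_j(t)+d_{j+1}(t))$.

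*Step 3: proof of (a).* Let $\tau$ maximize $L(g_t)$. Given $L$, draw the $T_j$ as above with $t=\tau$. The function $H=2^{j-2}D_j$ is bounded by $1/2$ and depends only on $T_{j_0+1},\dots,T_{j+1}$.

If these variables were instead i.i.d. with law $\mu$ and independent of $L$, we would have $\mathbb Ee^{L(H)-QH^2}\le1$. The variational inequality for relative entropy and (2.3) therefore give

$$\mathbb E[L(H)-QH^2]\le\sum_{l\le j+1}\mathbb E\Lambda_l(\tau).$$

It follows that

$$\mathbb EL(D_j)\le2^{1-j}\,\mathbb E[d_j(\tau)+d_{j+1}(\tau)]+2^{2-j}\sum_{l\le j+1}\mathbb E\Lambda_l(\tau).$$

Summing over $j$ gives $\mathbb EL(g_\tau)\le Cb$.

*Step 4: end of the proof of (b).* As in Giné and Zinn (1984), symmetrization and the contraction principle give

$$\mathbb E\max_t\sum_i|\eta_i|\,|u_t(i,X_i^*)|\le\max_tQ|u_t|+2\,\mathbb E\max_t\sum_i\eta_iu_t(i,X_i^*).$$

The measure $L(h)=-\sum_i\eta_ih(i,X_i^*)$ is Bernstein, since $\cosh x\le1+x^2$ on $[-1,1]$. As $u_t=f_t-g_t$, part (a) bounds the last expectation by $b+Cb$. ∎

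**Lemma 2** *Under $H(X)$ and $H(S)$, every finite family of bounded measurable functions $u_t\ge0$ on $\Omega$ satisfies*

$$\mathbb E\max_t\sum_iu_t(i,X_i)\le CK^2\lambda\ \mathbb E\max_t\sum_i|\eta_i|\,u_t(i,X_i^*).$$

*Proof of Lemma 2.* By approximation in $L^1$, we may assume that each $u_t(i,\cdot)$ is constant on $N$ equal subintervals of $[0,1]$, with $N\ge2K$. We may also assume that the $u_t$ are not all zero. We view them as functions on $\mathcal V=[n]\times[N]$ and put

$$U(W)=\max_t\sum_i\ \max_{k:(i,k)\in W}u_t(i,k),\qquad\max\emptyset=0 .$$

This is a maximum of finitely many nonnegative linear forms.

Let $\mathcal S$ be the set of pairs $(i,k)$ such that $i\in S$ and $X_i$ lies in the $k$-th subinterval. Put $p=K/(\lambda N)\le1/2$. By $H(S)$, we have $\mathbb P(G\subset\mathcal S)\le p^{|G|}$ for every $G\subset\mathcal V$. Thus (PP) gives

$$\mathbb P\big(U(\mathcal S)\ge C\,\mathbb EU(W_p)\big)\le1/2 .$$

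The same argument applies to $M$ independent copies of $\mathcal S$, placed on disjoint copies of $\mathcal V$, and to the sum of the $M$ functions $U$. Letting $M\to\infty$, the law of large numbers gives $\mathbb EU(\mathcal S)\le C\,\mathbb EU(W_p)$. Conditioning on $X$ and using the first part of $H(S)$, we obtain

$$\mathbb E\max_t\sum_iu_t(i,X_i)\le K\lambda\,\mathbb EU(\mathcal S)\le CK\lambda\,\mathbb EU(W_p).$$

It remains to bound $\mathbb EU(W_p)$. Let $\mathcal S^*$ be defined like $\mathcal S$, from $X^*$ and the set $\{i:\eta_i\ne0\}$. Let $W'$ be the union of $r=\lceil2K\rceil$ independent copies of $\mathcal S^*$. Both $W_p$ and $W'$ have independent rows.

A given set of $xN$ elements in one row is missed by $W_p$ with probability $(1-p)^{xN}\ge e^{-2Kx/\lambda}$. It is missed by $W'$ with probability $(1-x/\lambda)^r\le e^{-2Kx/\lambda}$. When the other rows are fixed, $U$ is the maximum of a constant and of values attached to the elements present in the remaining row. Replacing the rows of $W_p$ by those of $W'$, one at a time, can therefore only increase $\mathbb EU$. Hence

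$$\mathbb EU(W_p)\le\mathbb EU(W')\le r\,\mathbb EU(\mathcal S^*),$$

which proves the lemma. ∎

*Proof of Theorem 1.* (i) We first show that every finite family of bounded real functions on $\Omega$ satisfies

$$\mathbb E\max_t\sum_i\big(f_t(i,X_i)-P_if_t(i,\cdot)\big)\le CK^2\lambda\ \mathbb E\max_t\sum_i\eta_if_t(i,X_i^*).\tag{2.4}$$

Subtracting one member from the whole family changes neither side, so Lemma 1 applies. By $H(B)$, the measure

$$L(h)=\frac1{K\lambda}\sum_i\big(h(i,X_i)-P_ih(i,\cdot)\big)$$

is Bernstein. The left side of (2.4) is at most

$$K\lambda\,\mathbb E\max_tL(g_t)+\mathbb E\max_t\sum_i|u_t(i,X_i)|+\lambda\max_tQ|u_t|,$$

and Lemmas 1 and 2 give (2.4).

We pass to convex order by a tensorization argument of the kind used by Liu (2025) and van Handel (2025). Let $Y$ and $Y^*$ be the two sides of (2.1), with $\kappa$ equal to the factor in (2.4). A continuous convex function on a separable Banach space is a countable supremum of continuous affine functions. By monotone convergence and truncation, we may thus assume that the $f_i$ are bounded and that $\Phi(y)=\max_t(\ell_t(y)-c_t)$, with finitely many linear forms $\ell_t$.

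Let $\tau(y)$ be a maximizing index, put $\bar c=\mathbb Ec_{\tau(Y)}$, and fix $\delta>0$. Define

$$\mathcal T_M=\Big\{(t_1,\dots,t_M):\ \sum_kc_{t_k}\le M(\bar c+\delta)\Big\}.$$

The concatenation of $M$ independent copies of $X$ satisfies the three assumptions with the same $K$ and $\lambda$. So (2.4) gives, for independent copies $Y_k$ and $Y_k^*$,

$$\mathbb E\max_{\mathcal T_M}\sum_k\ell_{t_k}(Y_k)\le\mathbb E\max_{\mathcal T_M}\sum_k\ell_{t_k}(Y_k^*)\le M\big(\mathbb E\Phi(Y^*)+\bar c+\delta\big).$$

The word $(\tau(Y_k))_{k\le M}$ belongs to $\mathcal T_M$ with probability tending to one, and all the terms are bounded. The left side is therefore at least $M(\mathbb E\Phi(Y)+\bar c)-o(M)$. Let $M\to\infty$ and then $\delta\to0$.

(ii) Taking $\Phi(y)=e^{y/\kappa}$ in (2.1) gives $H(B)$.

For continuous $h_1,\dots,h_r$ on $[0,1]$, inequality (2.1) gives

$$\big(h_l(X_i)-P_ih_l\big)_{i,l}\ \preceq\ \big(\kappa\eta_ih_l(X_i^*)\big)_{i,l}.$$

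By Strassen (1965), these two vectors can be coupled so that the first is the conditional expectation of the second. Extend the coupling so that $X$ and $(\eta,X^*)$ are conditionally independent given the first vector. Then (2.2) holds for $h_1,\dots,h_r$.

The couplings with this property form a nonempty weakly compact set. By the finite intersection property, one coupling satisfies (2.2) for all continuous $h$. For this coupling,

$$\mathbb E[\eta_i\delta_{X_i^*}\mid X]=\kappa^{-1}(\delta_{X_i}-P_i)\quad\text{a.s.}$$

as signed measures, which is (2.2). Let $S=\{i:\eta_i=1,\ X_i^*=X_i\}$. Evaluating the last identity on $\{X_i\}$ gives $\mathbb P(i\in S\mid X)\ge1/\kappa$. Finally, $\mathbb P(A\subset S,\ X_A\in\cdot\,)\le(2\lambda)^{-|A|}\bigotimes_{i\in A}P_i$. ∎

## 3. Comparison Theorems for Gaussian Variables

We write $\gamma$ for the standard Gaussian measure, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The functions in the next two theorems are Bochner integrable with respect to $\gamma$ and take values in a separable Banach space.

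**Theorem 2** *Let $Z_1,\dots,Z_n$ be jointly Gaussian standard normal variables with correlation matrix $R$. Put $\lambda=\|R\|$ and $m=\lceil n/\lambda\rceil$. Then, for every $f$,*

$$\sum_{i=1}^n\big(f(Z_i)-\gamma f\big)\ \preceq\ C\lambda\sum_{i=1}^m\sigma_if(Z_i^*).$$

*For every $R$, and whatever sample size is used on the right, the factor $C\lambda$ cannot be replaced by a positive number smaller than $\lambda$.*

**Theorem 3** *Let $Z_1,\dots,Z_n$ be jointly Gaussian vectors, each standard normal in $\mathbb R^d$. Put*

$$\lambda=1+d\max_i\sum_{j\ne i}\|\mathbb EZ_iZ_j^{\top}\|,$$

*and define the $\eta_i$ with this $\lambda$. Then, for all $f_1,\dots,f_n$,*

$$\sum_{i=1}^n\big(f_i(Z_i)-\gamma f_i\big)\ \preceq\ C\lambda\sum_{i=1}^n\eta_if_i(Z_i^*).$$

**Remark 1**

- The right side of Theorem 2 is, up to symmetrization and the constant, the sum obtained when $m$ independent values are each repeated $\lambda$ times. In this sense repetition is the worst Gaussian dependence with a given $\|R\|$.
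- For $d=1$, the number $\lambda$ in Theorem 3 is $\max_i\sum_j|R_{ij}|$. It is bounded under the summability assumption of Kabui and Ben Hariz (2013, Corollary 4). Since the $f_i$ may differ, Theorem 3 also covers weighted sums and whole paths of partial sums.

We use two further published results.

**(CDP)** (Chen, Dafnis & Paouris, 2015.) If $Z_1,\dots,Z_n$ are jointly Gaussian standard normal vectors whose joint covariance matrix has norm at most $p$, then $\mathbb E\prod_ih_i(Z_i)\le\prod_i\|h_i\|_{L^p(\gamma)}$ for all measurable $h_i\ge0$.

In particular, for centered $h_i$ with $|h_i|\le1$, the bound $e^x\le1+x+x^2$ gives

$$\log\mathbb E\exp\Big(\frac1p\sum_ih_i(Z_i)\Big)\le\frac1p\sum_i\gamma h_i^2 .\tag{3.1}$$

**(MSS)** (Marcus, Spielman & Srivastava, 2015, Corollary 1.5 and Theorem 6.1.)

(a) If $\sum_iu_iu_i^\top=\mathrm{Id}$ and $|u_i|^2\le\delta$, then for each integer $r\ge1$ the indices can be split into $r$ sets $I$ with $\|\sum_{i\in I}u_iu_i^\top\|\le(r^{-1/2}+\delta^{1/2})^2$.

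(b) For every $\varepsilon>0$ there is $r(\varepsilon)$ such that the indices of any symmetric matrix $B$ with zero diagonal can be split into $r(\varepsilon)$ sets $I$ whose principal submatrices satisfy $\|B_I\|\le\varepsilon\|B\|$.

The difficulty is to prove $H(S)$. Unless the variables are independent, the density of $Z_A$ with respect to the product measure is unbounded, however small the correlations are. We choose $S$ so that large values inside $A\subset S$ force large values outside $A$. The small probability of the latter then cancels the excess density.

**Lemma 3** *Let $Z_1,\dots,Z_n$ be as in Theorem 2, with $\|R-\mathrm{Id}\|\le\varepsilon=1/144$. Let $X$ be obtained from $Z$ by an independent uniform permutation. Then $X$ satisfies $H(S)$ with $\lambda=1$ and $K=15e^2$.*

*Proof of Lemma 3.* Rank the indices by decreasing $|Z_i|$. There are a.s. no ties. Form three classes: the index of rank one, the indices of even rank, and the remaining indices. Let $S$ be one of the three classes, chosen uniformly. Then $\mathbb P(i\in S\mid Z)=1/3$.

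For a tuple $A=(i_1,\dots,i_k)$ of distinct indices, let $\rho_A(z)$ be the density of $\mathbb P(A\subset S,\ Z_A\in\cdot\,)$ with respect to $\gamma^{\otimes k}$. After the permutation, the density appearing in $H(S)$ is the average of $\rho_A$ over all such tuples. There are at least $(n/e)^k$ of them, so it suffices to prove

$$\sum_A\rho_A(z)\le(15e\,n)^k .\tag{3.2}$$

This is clear for $k=1$, so let $k\ge2$.

Write $Z_i=\sqrt\varepsilon\,W_i+\sqrt{1-\varepsilon}\,V_i$. Here the $V_i$ are i.i.d. standard normal, and $W$ is an independent centered Gaussian vector with covariance $\mathrm{Id}+(R-\mathrm{Id})/\varepsilon$. This matrix is positive semidefinite, has unit diagonal and has norm at most $2$.

Given $W$, the $Z_i$ are independent. Their densities with respect to $\gamma$ are $M(z,W_i)$, where

$$M(z,w)=\frac1{\sqrt{1-\varepsilon}}\exp\frac{2\sqrt\varepsilon\,zw-\varepsilon z^2-\varepsilon w^2}{2(1-\varepsilon)}\le2\exp\frac{\sqrt\varepsilon\,zw}{1-\varepsilon},$$

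and $\mathbb EM(z,W_i)=1$. Put $N=n/k$, and split $M=M'+M''$ with $M'=M1_{\{M\le N\}}$.

*Control of $M'$.* Let $\bar M(z)=n^{-1}\sum_iM'(z,W_i)$. Since $M'/N$ lies in $[0,1]$ and has mean at most $1/N$, (CDP) with $p=2$ gives

$$\mathbb Ee^{k\bar M(z)/2}\le(1+2/N)^{n/2}\le e^k .$$

As $x^{2k}\le4^{2k}e^{kx/2}$ for $x\ge0$, we obtain

$$\|\bar M(z)\|_{2k}\le4\sqrt e\le7 .\tag{3.3}$$

*Control of $M''$.* Since $M''\le M^2/N$,

$$\|M''(z,W_i)\|_4\le N^{-1}\big(\mathbb EM(z,W_i)^8\big)^{1/4}\le\frac4N\,e^{9\varepsilon z^2}=\frac4N\,e^{z^2/16}.\tag{3.4}$$

*Use of the selection rule.* Suppose that $A\subset S$. Since $k\ge2$, the class $S$ is not the first one. Each element of $A$ is thus immediately preceded in the ranking by an index outside $S$, and these predecessors are distinct. So for every $J\subset[k]$ there is a set $J'\subset[n]\setminus A$ with $|J'|=|J|$ and $\sum_{i\in J'}Z_i^2\ge\sum_{l\in J}Z_{i_l}^2$.

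Put $\Psi(W_i)=\mathbb E[e^{Z_i^2/16}\mid W_i]$. By Jensen's inequality, $\|\Psi(W_i)\|_4\le2$. Markov's inequality gives, for every $J\subset[k]$,

$$\mathbb P(A\subset S\mid W,\ Z_A=z)\le e^{-|z_J|^2/16}\sum_{J'}\prod_{i\in J'}\Psi(W_i),\tag{3.5}$$

where $J'$ runs over the subsets of $[n]\setminus A$ of size $|J|$.

Now

$$\rho_A(z)=\mathbb E\Big[\prod_{l=1}^k(M'+M'')(z_l,W_{i_l})\ \mathbb P(A\subset S\mid W,\ Z_A=z)\Big].$$

Expand the product. In the term where $M''$ occurs exactly for $l\in J$, apply (3.5) with that $J$. Then sum over $A$, dropping all restrictions on the indices $i_l$ with $l\notin J$. With $j=|J|$, this gives

$$\sum_A\rho_A(z)\le\sum_Je^{-|z_J|^2/16}\,n^{k-j}\sum_{(i_l)_{l\in J},\,J'}\mathbb E\Big[\prod_{l\notin J}\bar M(z_l)\prod_{l\in J}M''(z_l,W_{i_l})\prod_{i\in J'}\Psi(W_i)\Big].$$

In the inner sum, the indices $i_l$, $l\in J$, and the elements of $J'$ are all distinct.

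By Hölder's inequality and (3.3), the first product has $L^2$ norm at most $7^{k-j}$. By (CDP) with $p=2$ and (3.4), the other two products together have $L^2$ norm at most $(8/N)^je^{|z_J|^2/16}$. The inner sum has at most $n^j\binom nj$ terms, and $\binom njN^{-j}\le k^j/j!\le e^k$. The Cauchy–Schwarz inequality therefore gives

$$\sum_A\rho_A(z)\le(en)^k\sum_J7^{k-j}8^j=(15e\,n)^k .\qquad∎$$

*Proof of Theorem 2.* Write $R/\lambda$ as the Gram matrix of vectors $u_i$. Then $|u_i|^2=1/\lambda$ and $\sum_iu_iu_i^\top\le\mathrm{Id}$. Add short vectors to make this sum equal to $\mathrm{Id}$, and apply (MSS)(a) with $r=\lceil\lambda\rceil$. We obtain blocks $I\subset[n]$ with $\|R_I\|\le4$.

Apply (MSS)(b) to each $R_I-\mathrm{Id}$, and then cut the resulting blocks into pieces of size at most $m$. This partitions $[n]$ into $r'\le C\lambda$ sets $I$, each with $|I|\le m$ and $\|R_I-\mathrm{Id}\|\le1/144$.

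A random permutation of $Z_I$ satisfies $H(S)$ by Lemma 3, and $H(B)$ by (3.1) with $p=2$. The permutation does not change $Y_I=\sum_{i\in I}(f(Z_i)-\gamma f)$. So Theorem 1 gives

$$Y_I\preceq C\sum_{i\le|I|}\sigma_if(Z_i^*)\preceq C\sum_{i\le m}\sigma_if(Z_i^*).$$

For convex $\Phi$ it follows that

$$\mathbb E\Phi\Big(\sum_IY_I\Big)\le\frac1{r'}\sum_I\mathbb E\Phi(r'Y_I)\le\mathbb E\Phi\Big(Cr'\sum_{i\le m}\sigma_if(Z_i^*)\Big).$$

Multiplying a centered vector by a factor larger than one increases it in convex order, so $r'$ may be replaced by its upper bound.

For the last assertion, suppose that the inequality holds with a factor $\kappa<\lambda$. Take $f(x)=x^2$ and $\Phi(y)=e^{y/(2\lambda)}$. The expectation on the right is finite. The one on the left is infinite, because $R$ has the eigenvalue $\lambda$. ∎

**Lemma 4** *The vectors of Theorem 3 satisfy $H(S)$ with the $\lambda$ of that theorem and $K=4096$.*

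*Proof of Lemma 4.* Put $w_{ij}=\|\mathbb EZ_iZ_j^\top\|$ for $i\ne j$, and $w_{ii}=0$. Let $\varepsilon=1/(512d)$ and $\theta=1/(1024\lambda)$.

*First selection.* Let $I_0$ contain each index with probability $\theta$, independently of the other indices and of $Z$. Put

$$I=\Big\{i\in I_0:\ \sum_{j\in I_0}w_{ij}\le\varepsilon\Big\}.$$

Markov's inequality gives $\mathbb P(i\in I)\ge\theta/2$, and clearly $\mathbb P(A\subset I)\le\theta^{|A|}$.

Condition on $I$ and restrict all matrices to $I$. The row sums of $w$ are now at most $\varepsilon$, so the covariance matrix $R$ of $(Z_i)_{i\in I}$ satisfies $\|R-\mathrm{Id}\|\le\varepsilon$. Define

$$v=\sum_{k\ge1}w^k,\qquad a=\sum_{k\ge1}9^{k-1}w^k .$$

These matrices are symmetric and nonnegative, with row sums at most $2\varepsilon$. Entry by entry, we have $w\le a$ and $av\le a/8$.

*Second selection.* Write $j\succ i$ if $|Z_j|>|Z_i|$. Colour the indices of $I$ with two colours, in decreasing order of $|Z_i|$. The index $i$ receives a colour which minimizes $\sum_j a_{ij}|Z_j|$, where the sum runs over the $j\succ i$ of that colour. Let $S$ be one of the two colour classes, chosen by a fair coin. Averaging over $I$ gives $\mathbb P(i\in S\mid Z)\ge\theta/4=1/(4096\lambda)$.

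*The excess density.* Fix $A\subset I$, and define the following functions of $Z_A$:

$$h_i=\sum_{k\in A,\,k\succ i}a_{ik}|Z_k|\quad(i\in A),\qquad D=\sum_{i\in A}|Z_i|\,h_i .$$

Since $\mathrm{Id}-R_A^{-1}\le R_A-\mathrm{Id}$ as quadratic forms and $w\le a$, the density of $Z_A$ with respect to $\gamma^{\otimes A}$ satisfies

$$(\det R_A)^{-1/2}\exp\Big(\tfrac12z^\top(\mathrm{Id}-R_A^{-1})z\Big)\le e^{|A|/512}\,e^{D}.\tag{3.6}$$

*Its compensation.* For $j\in I\setminus A$, put $\zeta_j=Z_j-\mathbb E[Z_j\mid Z_A]$. The vector $\zeta$ is independent of $Z_A$. Expanding $R_A^{-1}$ in a Neumann series gives

$$|\mathbb E[Z_j\mid Z_A]|\le\sum_{k\in A}v_{jk}|Z_k| .$$

Suppose that $A\subset S$, and let $i\in A$. By the colouring rule,

$$h_i\le\sum_{j\in I\setminus A,\ j\succ i}a_{ij}|Z_j| .\tag{3.7}$$

For $j$ in this sum, put $s_{ij}=\sum_{k\in A,\,k\succ i}v_{jk}|Z_k|$. Then

$$|Z_j|\le|\zeta_j|+s_{ij}+2\varepsilon|Z_i|\le|\zeta_j|+s_{ij}+|Z_j|/2 ,$$

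so either $|Z_j|\le4s_{ij}$ or $|Z_j|\le4|\zeta_j|$. The indices of the first kind contribute at most

$$4\sum_{k\in A,\,k\succ i}(av)_{ik}|Z_k|\le h_i/2$$

to the right side of (3.7). Those of the second kind satisfy $|Z_i||Z_j|\le16|\zeta_j|^2$. Hence $|Z_i|h_i\le32\sum_{j\in I\setminus A}a_{ij}|\zeta_j|^2$. Summing over $i$, we find that $A\subset S$ implies

$$D\le32\sum_{j\in I\setminus A}b_j|\zeta_j|^2,\qquad b_j=\sum_{i\in A}a_{ij}.$$

Here $b_j\le2\varepsilon$ and $\sum_jb_j\le2\varepsilon|A|$. The covariance of $\zeta$ has norm at most $2$, and $\mathbb E|\zeta_j|^2\le d$. The right side is thus distributed as $\sum_l\mu_lV_l^2$, with $V_l$ i.i.d. standard normal,

$$0\le\mu_l\le128\varepsilon\le\tfrac14,\qquad\sum_l\mu_l\le64\varepsilon d|A|=|A|/8 .$$

Its exponential moment is $\prod_l(1-2\mu_l)^{-1/2}\le e^{|A|/4}$. Consequently

$$\mathbb P(A\subset S\mid Z_A,I)\le e^{-D}e^{|A|/4}.$$

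Multiplying by (3.6) cancels $D$, and leaves $\mathbb P(A\subset S,\ Z_A\in\cdot\mid I)\le2^{|A|}\gamma^{\otimes A}$. Averaging over $I$ gives the bound $(2\theta)^{|A|}\gamma^{\otimes A}$, as required. ∎

*Proof of Theorem 3.* The joint covariance matrix has norm at most $\lambda$, so (3.1) with $p=\lambda$, applied to the functions $h_i/K$, gives $H(B)$. Lemma 4 gives $H(S)$, and Theorem 1 applies. ∎

## 4. Applications

In this section $X_i=G(Z_i)$, where $G$ is any measurable map, and $P$ is the law of $X_1$.

### 4.1 Oscillation and Moment Inequalities

**Corollary 1** *In the setting of Theorem 2, let $\mathcal F\subset L^1(P)$ be countable, and let $\Psi$ be convex and nondecreasing on $[0,\infty)$. Then*

$$\mathbb E\Psi\big(\|\mathbb G_n\|_{\mathcal F}\big)\le\mathbb E\Psi\big(C\sqrt\lambda\,\|\mathbb G_m^*\|_{\mathcal F}\big).$$

*In particular, $\mathbb E\|P_n-P\|_{\mathcal F}\le C\,\mathbb E\|P_m^*-P\|_{\mathcal F}$.*

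*Proof of Corollary 1.* For finite $\mathcal F$, apply Theorem 2 to the vector $(f\circ G-Pf)_{f\in\mathcal F}$, with the supremum norm. The signs can be removed at the cost of a factor $2$, since the summands are independent and centered. As $\lambda\le n$, we have $m\le2n/\lambda$, which gives both bounds. Monotone convergence extends them to countable classes. ∎

Here are three consequences.

- *Moments.* The Rosenthal inequality of Johnson, Schechtman and Zinn (1985) gives, for every real $p>2$,
$$\|\mathbb G_n(f)\|_p\le\frac{Cp}{\log p}\Big(\sqrt\lambda\,\|f\|_2+\lambda^{1-1/p}\,n^{1/p-1/2}\,\|f\|_p\Big).$$

- *Oscillation.* Let $G$ be real-valued. For $0<\delta\le1$, let $W(n,\delta)$ be the expected supremum of $|\mathbb G_n|$ over the intervals $(x,y]$ of probability at most $\delta^2$. The standard bound for Vapnik–Chervonenkis classes (Giné & Koltchinskii, 2006) gives
$$W(n,\delta)\le C\Big(\delta\sqrt{\lambda\log(e/\delta)}+\frac{\lambda\log(e/\delta)}{\sqrt n}\Big).\tag{4.1}$$

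- *Long memory.* If $|R_{ij}|\le(1+|i-j|)^{-\alpha}$ with $0<\alpha<1$, then $\lambda=O(n^{1-\alpha})$. Hence $\mathbb E\|P_n-P\|_{\mathcal F}=O(n^{-\alpha/2})$ for every countable $P$-Donsker class.

### 4.2 Donsker Classes

A class is $P$-Donsker if $\mathbb G_n^*$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit. We introduce the following assumption.

$H(Z)$: $(Z_i)_{i\in\mathbb Z}$ is a stationary Gaussian sequence, standard normal in $\mathbb R^d$, and one of the following holds:

(a) $d=1$, and there is a bounded spectral density which is continuous at zero;

(b) $\sum_j\|\mathbb EZ_0Z_j^\top\|<\infty$.

**Corollary 2** *Under $H(Z)$, let $\mathcal F$ be a countable $P$-Donsker class. Then $\mathbb G_n$ is asymptotically equicontinuous for the semimetric $\mathrm{Var}_P(f-g)^{1/2}$. It converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with covariance $\lim_n\mathrm{Cov}(\mathbb G_n(f),\mathbb G_n(g))$.*

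*Proof of Corollary 2.* Let $\mathcal F_\delta$ be the set of differences $f-g$ of standard deviation less than $\delta$. The Donsker property implies that $\mathcal F$ is totally bounded for this semimetric, and that

$$\lim_{\delta\to0}\limsup_{m\to\infty}\mathbb E\|\mathbb G_m^*\|_{\mathcal F_\delta}=0$$

(van der Vaart & Wellner, 1996, Corollary 2.3.12).

In case (a), $\|R\|$ is bounded uniformly in $n$, and Corollary 1 transfers this limit to $\mathbb G_n$. In case (b), the $\lambda$ of Theorem 3 is bounded. That theorem, followed by contraction and removal of the signs, gives $\mathbb E\|\mathbb G_n\|_{\mathcal F_\delta}\le C\lambda\,\mathbb E\|\mathbb G_n^*\|_{\mathcal F_\delta}$. This proves equicontinuity.

Finite-dimensional convergence in case (b) is Theorem 4 of Arcones (1994). In case (a), the correlations $\varrho(j)$ are square summable. For the normalized Hermite polynomial $H_k$, the variance of $n^{-1/2}\sum_iH_k(Z_i)$ is

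$$\sum_{|j|<n}(1-|j|/n)\,\varrho(j)^k .$$

For $k=1$ the sum $n^{-1/2}\sum_iZ_i$ is Gaussian, and its variance converges by Fejér's theorem. For $k\ge2$ the variance is at most $\sum_j\varrho(j)^2$, and Breuer and Major (1983) give asymptotic normality. Convergence is joint in $k$ by Peccati and Tudor (2005). The uniform variance bound then allows us to truncate the Hermite expansion of $f\circ G$. ∎

Taking for $\mathcal F$ a countable norming set of linear forms gives the following statement. Under $H(Z)$, in any separable Banach space, the sequence $G(Z_i)$ satisfies the central limit theorem whenever independent copies of $G(Z_1)$ do.

### 4.3 The Empirical VaR

Consider a countable family of positions with losses $\ell_\theta(X_i)$, $\theta\in\Theta$. Let $F_\theta$, $\xi_\theta$ and $\xi_{n,\theta}$ be their distribution functions, VaRs and empirical VaRs at level $q$. Put $f_{\theta,x}=1_{\{\ell_\theta\le\xi_\theta+x\}}$.

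$H(F)$: As $x\to0$, $F_\theta(\xi_\theta+x)=q+c_\theta x+o(x)$ uniformly in $\theta$, where $0<\inf_\theta c_\theta\le\sup_\theta c_\theta<\infty$. Moreover, the class $\{f_{\theta,x}:\theta\in\Theta,\ x\in\mathbb Q\}$ is $P$-Donsker.

**Corollary 3** *Under $H(Z)$ and $H(F)$,*

$$\sup_\theta\Big|\sqrt n\,(\xi_{n,\theta}-\xi_\theta)+\frac{\mathbb G_n(f_{\theta,0})}{c_\theta}\Big|\longrightarrow0\quad\text{in probability}.$$

*Hence $\sqrt n\,(\xi_{n,\theta}-\xi_\theta)$ converges weakly in $\ell^\infty(\Theta)$ to a centered Gaussian process.*

*Proof of Corollary 3.* By Corollary 2, right continuity in $x$ and $H(F)$, we have for every fixed $M$

$$\sqrt n\,\big(P_nf_{\theta,u/\sqrt n}-q\big)=\mathbb G_n(f_{\theta,0})+c_\theta u+o_P(1),$$

uniformly in $\theta$ and $|u|\le M$. Fix $\delta>0$ and put $u_\pm=-\mathbb G_n(f_{\theta,0})/c_\theta\pm\delta$. These numbers are bounded in probability, uniformly in $\theta$. With probability tending to one, the left side is therefore negative at $u_-$ and positive at $u_+$, for all $\theta$. On this event, $u_-\le\sqrt n\,(\xi_{n,\theta}-\xi_\theta)\le u_+$. ∎

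Assumption $H(F)$ involves only the marginal law $P$.

### 4.4 Moment Inequalities Alone Are Not Enough

Let $(V_{ij})_{i\ne j}$ be a symmetric $n\times n$ array whose entries above the diagonal are i.i.d. standard normal. Let $Z_i=(V_{ij})_{j\ne i}\in\mathbb R^{n-1}$. The joint covariance matrix has norm $2$, so (CDP) holds with $p=2$. This gives $H(B)$ and Bennett's inequality. By the usual truncation argument it also gives Rosenthal inequalities of all orders, with constants independent of $n$.

Cut $\mathbb R$ into $N$ cells of equal Gaussian measure. For each symmetric array $x$ of cells, let $E_x\subset\mathbb R^{n-1}$ be the set of vectors whose list of cells is a row of $x$. Then $\gamma(E_x)\le n/N$, and some $E_x$ always contains all of $Z_1,\dots,Z_n$.

Two vectors in the same $E_x$ must have coordinates in a common cell. So, with probability at least $1-n^4/N$, no $E_x$ contains two points of an independent sample of size $n$. For the class $\mathcal F_N$ of these indicators, we obtain as $N\to\infty$

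$$n\,\mathbb E\|P_n-P\|_{\mathcal F_N}\to n,\qquad\limsup\ n\,\mathbb E\|P_n^*-P\|_{\mathcal F_N}\le1 .$$

Thus $H(S)$ cannot be dropped from Theorem 1. The example also shows that Theorem 2 has no extension to vectors with a constant independent of the dimension.

### 4.5 Relation to Earlier Work

- For summable covariances, Kabui and Ben Hariz (2013) use a Rosenthal inequality of even order $p$, and obtain $W(n,\delta)=O(\delta^{1-2/p}+n^{1/p-1/2}\ln n)$. Inequality (4.1) has the order of the bound for independent data, holds for every correlation matrix, and is explicit in the dependence.

- Uniform central limit theorems for Gaussian sequences were proved by Csörgő and Mielniczuk (1996) for half-lines, and by Arcones (1994) and Ben Hariz (2005) under bracketing conditions. Düker and Zoubouloglou (2024) treat Hilbert spaces. To our knowledge, Corollary 2 is the first such result which asks only that the class be Donsker. These earlier works also allow slower decay of the correlations for functions of higher Hermite rank, which Corollary 2 does not cover.

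- For absolutely regular sequences, comparison with independent blocks is available (Doukhan, Massart & Rio, 1995). Under $H(Z)$ the spectral density may vanish on an interval. The Gaussian sequence is then determined by its past, and is not even strongly mixing.

- The inequalities of Klein, Landau and Shucker (1982) and of Chen, Dafnis and Paouris (2015) compare Laplace transforms of real sums. Section 4.4 shows that they do not by themselves give a comparison of suprema.

- Convex comparisons are known for sampling without replacement (Hoeffding, 1963) and for real sums of negatively associated variables (Shao, 2000). The closest analogue of Theorem 1 is due to van Handel (2025), who dominates a subgaussian vector by a multiple of a standard Gaussian vector.

- In Lemma 1, the minimax step follows Bednorz and Martynek (2022), and chaining by relative entropy goes back to Audibert and Bousquet (2007). The second part of $H(S)$ is a version of the spread condition of Talagrand (2010). The contributions of this paper are the criterion of Theorem 1, the selection rules of Lemmas 3 and 4, and the resulting Theorems 2 and 3.

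## 5. Conclusion

For functions of jointly Gaussian standard normal variables, one number controls the effect of dependence over all classes. A sample of size $n$ with correlation matrix $R$ satisfies, up to a universal constant, the convex bounds of a symmetrized independent sample of size $\lceil n/\|R\|\rceil$. Oscillation bounds follow at once. Under $H(Z)$ the Donsker property is preserved, and under $H(F)$ as well, the empirical VaR satisfies a uniform central limit theorem.

One question remains open here. When the functions $f_i$ differ, our proof needs absolute row sums of the correlations. We do not know whether $\|R\|$ is enough in that case when $d=1$.
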